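# Learning Latent-Variable PCFGs without Pivots, from the Trees That Cannot Occur

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time algorithm that recovers the parameters of a latent-variable PCFG from a finite treebank, without pivot features. The algorithm splices outside trees with inside trees and finds splices that are impossible. Each of these gives a linear equation, and the hidden states are the eigenvectors of a random solution. The guarantee covers the grammars of Cohen and Collins (2014), without their strict convexity and infinite data assumptions. It also covers grammars with $m$ states in which no inside or outside tree gives any state posterior probability above $4/m$. One further convex step estimates the tree distribution at the optimal rate.

## 1 Introduction

A latent-variable PCFG (L-PCFG) refines each non-terminal of a treebank with a hidden state (Matsuzaki et al., 2005; Petrov et al., 2006). Spectral methods learn such a grammar only up to an unknown change of basis at each non-terminal. Cohen and Collins (2014) showed how to find the right basis. Their Theorem 1 recovers the rule probabilities under three assumptions. Every state must have an inside and an outside *pivot*, meaning a feature that occurs with no other state. A likelihood function must be strictly concave. Finally, the data must be infinite.

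We remove the last two assumptions and replace the first by a strictly weaker one. There are two ideas.

1) *Zeros give linear equations* (section 5). The probability of a tree is the inner product of an outside vector $u$ and an inside vector $v$. Both are nonnegative, so $u^\top v=0$ implies $u^\top Zv=0$ for every diagonal matrix $Z$. These equations can be written in any basis. With enough of them, the solutions are exactly the matrices that are diagonal in the true basis.

2) *The zeros can be found among whole trees* (sections 4 and 6). Most possible trees never appear in a treebank, so counting cannot reveal which trees are impossible. We show that the spectral estimate can, to the accuracy that is needed.

From $M$ trees, the algorithm recovers all parameters with error $\mathrm{poly}/\sqrt M$ (theorem 1), and it tolerates approximate zeros. Cohen and Collins left both sample complexity and approximate zeros open. A refinement estimates the tree distribution with $\ell_1$ error $O(\sqrt{D/M})$, where $D$ is the number of parameters, once $M$ exceeds a polynomial threshold (theorem 3). This rate is optimal and contains no condition number.

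Our assumption is sufficient for identifiability; we do not claim that it is necessary. The exponents of the polynomials are not optimized, and we report no experiments.

## 2 Related Work

Our first step is the spectral method for L-PCFGs (Cohen et al., 2014), which builds on Hsu et al. (2009) and Bailly et al. (2010). It has polynomial sample complexity but does not return probabilities. Three-view methods (Mossel and Roch, 2005; Anandkumar et al., 2012) do not apply to general L-PCFGs, because two children need not be independent given their parent's state.

Pivots come from separable nonnegative matrix factorization (Donoho and Stodden, 2003; Arora et al., 2012). They also underlie later work on HMMs (Stratos et al., 2016) and PCFGs (Clark and Fijalkow, 2020). For matrices, the recent uniqueness criterion of Wang and Yuan (2026) reduces to having pivots on both sides.

The best-known relaxation of separability is the sufficiently scattered condition (Huang et al., 2016; Barbarino et al., 2025). Its guarantees concern the global optimum of a non-convex program, whose tractability Abdolali and Gillis (2021) record as open. The closest polynomial-time result is due to Ge and Zou (2015), who find and intersect faces of the latent simplex. They need a general-position property, and they need each face used to contain a data point in the convex hull of other data points. Section 7 gives instances that we solve and that meet neither their condition nor the scattering condition. Krone and Kubjas (2021) study uniqueness through zeros of the unknown factors. We use zeros of the product, which are observable.

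Diagonalizing a random member of a matrix space is Jennrich's technique (see Leurgans et al., 1993). Recovering a basis from matrices with zero diagonal is known in source separation as joint zero-diagonalization (Chabriel et al., 2008). Our contribution is that nonnegativity turns impossible trees into such matrices, and that these can be found stably from a treebank. The refinement is a one-step estimator in the tradition of Le Cam (1956). Cohen and Collins also suggest two-step estimation.

## 3 Background

### 3.1 L-PCFGs: Basic Definitions

The set $\mathcal N$ of labels is divided into in-terminals and pre-terminals, and there are $n$ words. Label $a$ has $m_a$ states. We write $m$ for $m_a$ when $a$ is fixed. The parameter vector $\theta$ consists of

- root probabilities $\theta^a_h$, for in-terminals $a$;
- probabilities $\theta^{abc}_{h_1h_2h_3}$ of the rules $a(h_1)\to b(h_2)\,c(h_3)$, for in-terminals $a$;
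- probabilities $\theta^{ax}_h$ of the rules $a(h)\to x$, for pre-terminals $a$.

A parameter vector is *valid* if the root probabilities, and the rule probabilities of each state, form distributions. A *skeletal tree* $y$ is a derivation with its states erased, and $p_\theta(y)$ is its probability. The learner receives $M$ independent skeletal trees.

A node labelled $a$ divides a skeletal tree into an outside tree $o$ and an inside tree $t$. Let $\mathrm{out}(o),\mathrm{in}(t)\in\mathbb R^m_{\ge0}$ be the usual vectors of outside and inside probabilities. Any $o$ and $t$ with matching label can be *spliced* into a tree $o[t]$, and
$$p_\theta(o[t])=\mathrm{out}(o)^\top\mathrm{in}(t).$$
The splice is *impossible* if this number is zero.

The inside-outside recursions make sense for any real array $\theta$. Given invertible matrices $G=(G_a)$, define $G\cdot\theta$ as follows. Multiply $\theta^a$ by $G_a$, multiply $\theta^{ax}$ by $G_a^{-\top}$, and multiply the three modes of $\theta^{abc}$ by $G_a^{-\top},G_b,G_c$. This replaces $\mathrm{out}(o)$ by $G_a\mathrm{out}(o)$ and $\mathrm{in}(t)$ by $G_a^{-\top}\mathrm{in}(t)$. Moreover $\Gamma\cdot(G\cdot\theta)=(\Gamma G)\cdot\theta$. Permutation matrices rename the states.

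We use $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_1$ for the sum of absolute entries. The vectors $e_h$ are the coordinate vectors, and $\mathbf 1$ is the all-ones vector.

### 3.2 Random Variables

Let $N$ be the number of non-terminal nodes of a random tree. We take $\mathbf EN$ to be finite and every state to be reachable. Then there is an $L\ge1$ that bounds the expected size of the subtree generated by any state.

Let $w_{a,h}$ be the expected number of nodes in state $(a,h)$. The probability of an event about a node is the expected number of nodes where it holds, divided by $\mathbf EN$. Let $\mu>0$ be a lower bound on the probability of every state. In particular $w_{a,h}\ge\mu$ and $p(h\mid a)\ge\mu$.

This is the measure to which treebank counts converge. Under it, the inside and outside trees are independent given the state, as the proof of Cohen and Collins requires. They describe choosing a node uniformly within each tree, which gives a measure with the same null sets, and hence the same pivots.

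**Lemma 1.** *For integers $k\ge2L$, $\Pr(N>k)\le\exp(-k/32L^2)$.*

*Proof.* Condition on the root state and expand the nodes one at a time. The conditional expectation of $N$ is a martingale. It starts at or below $L$ and has increments of size at most $2L$. If $N>k$, it exceeds $k$ after $k$ steps. Azuma's inequality bounds the probability of this by $\exp(-(k-L)^2/8L^2k)$. □

## 4 The Learning Algorithm for L-PCFGs

### 4.1 Features, and the Exclusion Assumption

We are given feature maps $\phi(t)\in\mathbb R^d$ and $\psi(o)\in\mathbb R^{d'}$, with values of norm at most 1. They need only meet the standard condition for spectral learning.

**Assumption 1 (Rank).** *For some $\sigma>0$ and every label $a$, the $m_a$-th singular value of $Q^a=\mathbf E[\phi(t)\psi(o)^\top\mid a]$ is at least $\sigma$.*

The assumption that replaces pivots does not mention features. For inside and outside trees of positive probability, put
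$$u(o)=\frac{\mathrm{out}(o)}{\|\mathrm{out}(o)\|_1},\qquad v(t)=\frac{\mathrm{in}(t)}{\|\mathrm{in}(t)\|_1}.$$
Call a matrix *hollow* if its diagonal is zero. A splice is impossible exactly when $u(o)v(t)^\top$ is hollow.

**Assumption 2 (Exclusion).** *There are $\lambda>0$ and $\chi\ge0$ such that the following holds at every label $a$. Draw $o$ and $t$ independently from their marginal distributions given $a$, and write $u=u(o)$, $v=v(t)$. Then for every hollow $Z$,*
$$\mathbf E\big[\,\mathbb 1(u^\top v\le\chi)\,(u^\top Zv)^2\,\big]\ \ge\ \lambda\|Z\|^2 .$$

The main case is $\chi=0$. There, a suitable $\lambda$ exists if and only if the matrices $uv^\top$ of impossible splices span the hollow matrices. The next proposition gives some sufficient conditions.

**Proposition 1.**

1. *(Pivots.) Suppose that each state has an inside pivot of probability at least $\alpha$ and an outside pivot of probability at least $\beta$, given the state. With one-hot feature vectors, assumptions 1 and 2 hold with $\sigma=\alpha\beta\mu$, $\lambda=\alpha\beta\mu^2$ and $\chi=0$.*
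2. *(Blocks.) Suppose that for each label and all $h\ne h'$ there are disjoint sets of states $U\ni h$ and $U'\ni h'$, such that the vectors $u(o)$ supported in $U$ span $\mathbb R^U$ and the vectors $v(t)$ supported in $U'$ span $\mathbb R^{U'}$. Then assumption 2 holds with $\chi=0$.*
3. *(Approximate pivots.) Suppose that at each label $\chi\le1/(4m)$, and that for each $h$ the events $u_h\ge1-\chi/2$ and $v_h\ge1-\chi/2$ each have probability at least $\kappa$ given the label. Then assumption 2 holds with $\lambda=\kappa^2/4$.*

*Proof.* (1) The pivots select an $m\times m$ diagonal submatrix of $Q^a$ with diagonal entries at least $\alpha\beta\mu$. This bounds the singular value. For $h\ne h'$, the event $(u,v)=(e_h,e_{h'})$ has probability at least $\alpha\beta\mu^2$, and on it $u^\top Zv=Z_{hh'}$.

(2) The splices of these trees are impossible, and the span of their matrices contains $e_he_{h'}^\top$.

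(3) If $h\ne h'$ and $u_h,v_{h'}\ge1-\chi/2$, then $u^\top v\le\chi$ and $|u^\top Zv-Z_{hh'}|\le2\chi\|Z\|$. Thus $(u^\top Zv)^2\ge Z_{hh'}^2/2-4\chi^2\|Z\|^2$. These events are disjoint and each has probability at least $\kappa^2$. Summing gives at least $\kappa^2(1/2-4m^2\chi^2)\|Z\|^2$. □

Part 2 describes agreement. A plural context may exclude a singular phrase, although neither one determines the rest of the hidden state. Pivots are the case where $U$ and $U'$ are singletons.

### 4.2 The Learning Algorithm

Fix a failure probability $\delta\in(0,1)$, and let
$$K\ \ge\ n+\sum_a m_a+L+\frac1\mu+\frac1\sigma+\frac1\lambda+\frac1\delta .$$
Figure 1 gives the algorithm. The constants $C_0$ and $C_1$ are absolute, and are chosen sufficiently large in that order.

> **Input:** $M$ skeletal trees, and the numbers $m_a$, $K$ and $\chi$. Set $M_0=\lceil K^{C_0}\rceil$, $B=K^{C_1}$ and $\eta=B(M^{-1/2}+\chi)$.
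>
> **Step 0:** Reserve $M_0$ pairs of trees. From the other trees, compute the spectral estimate $\tilde\theta$ and the vectors $\omega_a$ of section 6.1.
>
> **Step 1:** In each reserved pair, splice every outside tree $o$ of the first tree with every inside tree $t$ of the second that has the same label. Compute the outside and inside vectors under $\tilde\theta$, and scale them to unit length. This gives a list of pairs $(x_k,y_k)$ for each label.
>
> **Step 2:** For each label $a$, run the algorithm of figure 2 on its list, with $\omega_a$, $B$ and $\eta$. Call the result $\Gamma_a$.
>
> **Step 3:** Return the valid parameter vector $\hat\theta$ nearest to $\Gamma\cdot\tilde\theta$ in Euclidean distance. If any step is undefined, return an arbitrary valid vector.

Figure 1: The learning algorithm.

We count arithmetic operations. Feature evaluation, singular value and eigenvalue decompositions, and convex quadratic programming are treated as polynomial-time primitives.

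**Theorem 1.** *There is an absolute constant $C$ with the following property. Under assumptions 1 and 2, with probability at least $1-\delta$, the algorithm of figure 1 returns a valid $\hat\theta$ such that, after renaming the states of each label,*
$$\|\hat\theta-\theta\|_1\ \le\ K^C\big(M^{-1/2}+\chi\big).$$
*The running time is polynomial in $K$, $d$, $d'$ and the size of the sample.*

By proposition 1, pivots alone imply the hypotheses with $\chi=0$. Letting $M\to\infty$ then gives the exact recovery obtained by Cohen and Collins.

We write $x\lesssim y$ if $x\le K^{C'}y$ for an absolute constant $C'$. We write $O_*(y)$ for a quantity of norm $\lesssim y$. In the proof we may assume that $M^{-1/2}+\chi$ is below any fixed negative power of $K$. Otherwise every valid output satisfies the theorem, once $C$ is large enough.

The proof uses theorem 2 of section 5 and two lemmas proved in section 6.

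**Lemma 2.** *With probability at least $1-\delta/4$, there are matrices $G_a$ with $\|G_a\|,\|G_a^{-1}\|\lesssim1$ and a real array $\theta'$ such that*
$$\tilde\theta=G\cdot\theta',\qquad\|\theta'-\theta\|_1\lesssim M^{-1/2},\qquad\|\omega_a-G_a^{-\top}\mathbf 1\|\lesssim M^{-1/2}.$$

Let $\mathrm{out}'$ and $\mathrm{in}'$ denote the vectors computed from $\theta'$.

**Lemma 3.** *Given the event of lemma 2, the following hold with probability at least $1-\delta/2$.*

*(a) The number of splices in Step 1 is $\lesssim1$.*

*(b) Every $o$ and $t$ in Step 1 satisfies*
$$\frac{\|\mathrm{out}'(o)-\mathrm{out}(o)\|_1}{\|\mathrm{out}(o)\|_1}\lesssim M^{-1/2},\qquad\frac{\|\mathrm{in}'(t)-\mathrm{in}(t)\|_1}{\|\mathrm{in}(t)\|_1}\lesssim M^{-1/2}.$$

*(c) For every label and every hollow $Z$, the sum of $(u(o)^\top Zv(t))^2$ over the splices of that label with $u(o)^\top v(t)\le\chi$ is at least $\frac12\mu^2\lambda\|Z\|^2$.*

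*Proof of theorem 1.* Suppose that the events of both lemmas hold, and fix a label $a$. For its $k$-th splice $(o,t)$, put
$$u_k=\frac{\mathrm{out}(o)}{\|G_a\mathrm{out}(o)\|},\qquad v_k=\frac{\mathrm{in}(t)}{\|G_a^{-\top}\mathrm{in}(t)\|}.$$
These are positive multiples of $u(o)$ and $v(t)$. The multipliers and their reciprocals are $\lesssim1$.

Step 1 normalizes $G_a\mathrm{out}'(o)$ and $G_a^{-\top}\mathrm{in}'(t)$. For nonzero vectors $z,z'$ we have $\big\|z/\|z\|-z'/\|z'\|\big\|\le2\|z-z'\|/\|z\|$. Lemma 3(b) therefore gives
$$x_k=G_au_k+O_*(M^{-1/2}),\qquad y_k=G_a^{-\top}v_k+O_*(M^{-1/2}).$$
The splices counted in lemma 3(c) have $u_k^\top v_k\lesssim\chi$. Hence, for large enough $C_1$, the input to Step 2 meets all the assumptions of the problem in section 5.1.

By theorem 2, except with probability $|\mathcal N|/B\le\delta/4$, there are permutation matrices $\Pi_a$ with $\Gamma_aG_a=\Pi_a+O_*(\eta)$ for all $a$. Since $\eta$ is small, also $(\Gamma_aG_a)^{-\top}=\Pi_a+O_*(\eta)$. Thus
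$$\Gamma\cdot\tilde\theta=(\Gamma G)\cdot\theta'=\Pi\cdot\theta+O_*(\eta).$$
The valid vectors form a convex set that contains $\Pi\cdot\theta$, so Step 3 does not increase the Euclidean error. The number of parameters is $\lesssim1$, so the same bound holds in $\ell_1$. Each step takes polynomial time. □

The spanning requirement cannot be weakened to asking only that each pair $h\neq h'$ have an impossible splice with $u_hv_{h'}>0$. Consider the uniform distribution on ordered pairs of distinct words from a three-word vocabulary. It has one three-state model in which the state is the first word, and another in which the state is the second word. Both meet the weaker requirement. Assumption 2 rules out any such competitor.

**Proposition 2.** *Under assumptions 1 and 2 with $\chi=0$, every L-PCFG with at most $m_a$ states at each label $a$ and the same distribution on skeletal trees equals $\theta$, up to renaming states.*

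*Proof.* Let $\theta^\sharp$ be such a grammar, and fix $a$. The matrix $(p_\theta(o[t]))_{o,t}$ has rank $m$, because $Q^a$ is obtained from it by taking linear combinations of rows and columns. So $\theta^\sharp$ has exactly $m$ states at $a$, and $\mathrm{out}^\sharp=A\,\mathrm{out}$ and $\mathrm{in}^\sharp=A^{-\top}\mathrm{in}$ for an invertible $A$.

On an impossible splice, every product $\mathrm{out}^\sharp(o)_h\,\mathrm{in}^\sharp(t)_h$ vanishes. That is, $u^\top Z_hv=0$ for $Z_h=A^\top e_he_h^\top A^{-\top}$. The diagonal of $Z_h$ contributes nothing to this equation, so assumption 2 forces the hollow part of $Z_h$ to vanish. As $Z_h$ has rank one, row $h$ of $A$ has a single nonzero entry.

Every state of either grammar has nonzero outside weight, and so generates a finite tree almost surely. Hence $\sum_t\mathrm{in}(t)=\sum_t\mathrm{in}^\sharp(t)=\mathbf 1$, and $A$ is a permutation. Finally, the inside vectors span $\mathbb R^m$ at every label. The inside recursion therefore determines the rule parameters, and the tree probabilities determine the root parameters. □

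## 5 The Matrix Decomposition Algorithm

### 5.1 Problem Setting

**Matrix Decomposition Problem.**

***Inputs:*** Numbers $B\ge2$ and $\eta\ge0$, a vector $\omega\in\mathbb R^m$ with $m\le B$, and at most $B$ pairs $(x_k,y_k)$ of vectors in $\mathbb R^m$.

***Assumptions:*** There are an invertible matrix $G$ and nonnegative vectors $u_k,v_k$ such that:

1. $\|G\|$, $\|G^{-1}\|$, $\|u_k\|$ and $\|v_k\|$ are at most $B$;
2. $\|x_k-Gu_k\|$, $\|y_k-G^{-\top}v_k\|$ and $\|\omega-G^{-\top}\mathbf 1\|$ are at most $\eta$;
3. $\sum_{k:\,u_k^\top v_k\le\eta}(u_k^\top Zv_k)^2\ge\|Z\|^2/B$ for every hollow $Z$.

***Output:*** A matrix $\Gamma$ such that $\Gamma G$ is close to a permutation matrix.

### 5.2 The Exact Case

Let $Q_{f,g}=\sum_h\pi(h)r(f\mid h)s(g\mid h)$ have rank $m$. Put $u_g=(\pi(h)s(g\mid h))_h$ and $v_f=(r(f\mid h))_h$. Any rank factorization $Q_{f,g}=x_g^\top y_f$ has $x_g=Gu_g$ and $y_f=G^{-\top}v_f$ for some $G$. Consider the linear space
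$$\mathcal D=\{W:\ x_g^\top Wy_f=0\text{ whenever }Q_{f,g}=0\}.$$
It contains $G^{-\top}ZG^\top$ for every diagonal $Z$. If $\dim\mathcal D=m$, which can be checked from $Q$ alone, it contains nothing else. The eigenvectors of a random element are then the directions $G^{-\top}e_h$. These are the vectors that pivots would have had.

**Remark.** The condition $\dim\mathcal D=m$ cannot be relaxed much in the worst case. It is NP-hard to decide whether a nonnegative matrix $Q_0$ of rank $k$ has a nonnegative factorization of inner dimension $k$ (Vavasis, 2009). Fix $\gamma>0$, and let $Q$ be the direct sum of $Q_0$ and an identity matrix of size $j=\lceil k^{2/\gamma}\rceil$. Rank and nonnegative rank both increase by $j$, and $\dim\mathcal D\le k^2+j$. So the problem remains NP-hard for matrices of rank $m$ with $\dim\mathcal D\le m+m^\gamma$.

### 5.3 An Algorithm for the General Case

> **Step 1.** Keep the pairs with $|x_k^\top y_k|\le4B^2\eta$.
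>
> **Step 2.** On $m\times m$ matrices, form the quadratic form $\Phi(W)=\sum_{k\text{ kept}}(x_k^\top Wy_k)^2$. Let $\hat{\mathcal D}$ be the span of orthonormal eigenvectors for its $m$ smallest eigenvalues.
>
> **Step 3.** Draw a standard Gaussian element $W$ of $\hat{\mathcal D}$. Let the columns of $Y$ be the unit right eigenvectors of $W$.
>
> **Step 4.** Return $\Gamma=\mathrm{diag}(Y^{-1}\omega)\,Y^\top$.

Figure 2: The matrix decomposition algorithm.

**Theorem 2.** *There is an absolute constant $C$ such that, if $\eta\le B^{-C}$, then with probability at least $1-1/B$ the output of figure 2 satisfies $\|\Gamma G-\Pi\|\le B^C\eta$ for some permutation matrix $\Pi$.*

*Proof.* In this proof $\lesssim$ and $O_*$ hide powers of $B$.

*The kept pairs.* We have $|x_k^\top y_k-u_k^\top v_k|\le3B^2\eta$. So every pair with $u_k^\top v_k\le\eta$ is kept, and every kept pair has $u_k^\top v_k\le7B^2\eta$.

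For a matrix $W$, let $Z=G^\top WG^{-\top}$, with diagonal part $Z_{\rm d}$ and hollow part $Z_{\rm o}$. Then $\|W\|\lesssim\|Z\|\lesssim\|W\|$. Nonnegativity gives
$$|u_k^\top Z_{\rm d}v_k|\le\|Z\|\,u_k^\top v_k .$$
Consequently every kept pair satisfies
$$x_k^\top Wy_k=u_k^\top Z_{\rm o}v_k+O_*(\eta\|W\|).\tag{1}$$
This is why we need no gap between zero and small positive probabilities.

*The space $\hat{\mathcal D}$.* By Eq. 1, $\Phi(W)\lesssim\eta^2\|W\|^2$ on the $m$-dimensional space where $Z_{\rm o}=0$. By the Courant–Fischer theorem, the same bound holds on $\hat{\mathcal D}$. Eq. 1 and the third assumption of the problem now give
$$\|Z_{\rm o}\|\lesssim\eta\|W\|\qquad\text{for all }W\in\hat{\mathcal D}.\tag{2}$$
As $\eta$ is small, $\|Z_{\rm d}\|\ge\|Z\|-\|Z_{\rm o}\|\gtrsim\|W\|$ on $\hat{\mathcal D}$. The map $W\mapsto Z_{\rm d}$ is a linear map between two $m$-dimensional spaces, so all singular values of it and of its adjoint are $\gtrsim1$.

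*The random element.* It follows that for Gaussian $W$ and $h\ne h'$, the difference $Z_{hh}-Z_{h'h'}$ is Gaussian with standard deviation $\gtrsim1$. Its density is therefore $\lesssim1$. Also $\mathbf E\|W\|^2=m$. By a union bound, with probability at least $1-1/B$ we have $\|W\|\lesssim1$ and $|Z_{hh}-Z_{h'h'}|\ge\gamma$ for all $h\neq h'$, where $\gamma\gtrsim1$.

*The eigenvectors.* By Eq. 2, the Gershgorin discs of $Z$ have radius $\lesssim\eta$, which is less than $\gamma/3$. They are disjoint and centred on the real axis. So each contains exactly one eigenvalue, and this eigenvalue is real. Let $z$ be a unit eigenvector for the eigenvalue $\zeta$ in disc $h$. For $j\ne h$,
$$(Z_{jj}-\zeta)z_j=-(Z_{\rm o}z)_j,$$
and hence $|z_j|\lesssim\eta$. Thus $z=\pm e_h+O_*(\eta)$.

The corresponding eigenvector of $W$ is $G^{-\top}z$. After reordering the columns of $Y$, we get $G^\top Y=\Lambda+O_*(\eta)$, where $\Lambda$ is diagonal and $\|\Lambda\|,\|\Lambda^{-1}\|\lesssim1$.

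*The scale.* Finally,
$$Y^{-1}\omega=(G^\top Y)^{-1}G^\top\omega=\Lambda^{-1}\mathbf 1+O_*(\eta).$$
Therefore $\Gamma G=\mathrm{diag}(Y^{-1}\omega)(G^\top Y)^\top=I+O_*(\eta)$. Undoing the reordering permutes the rows. □

## 6 Additional Details of the Algorithm

### 6.1 The Spectral Step

This step follows Cohen et al. (2014). We prove the form of the guarantee that we need.

Let $R_a$ and $S_a$ have columns $\mathbf E[\phi\mid a,h]$ and $\mathbf E[\psi\mid a,h]$, and put $H_a=S_a\,\mathrm{diag}(w_a)$. The table lists five sums over the nodes of a tree. Here $t_2$ and $t_3$ are the inside trees of a node's children. The expectations follow from conditional independence given the states.

| Nodes | Summand | Expectation of the sum |
|---|---|---|
| with label $a$ | $\phi(t)\psi(o)^\top$ | $\Omega^a=R_aH_a^\top$ |
| with rule $a\to b\,c$ | $\psi(o)\otimes\phi(t_2)\otimes\phi(t_3)$ | $\theta^{abc}$, with its modes multiplied by $H_a,R_b,R_c$ |
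| with rule $a\to x$ | $\psi(o)$ | $H_a\theta^{ax}$ |
| the root, if labelled $a$ | $\phi(t)$ | $R_a\theta^a$ |
| with label $a$ | $\psi(o)$ | $H_a\mathbf 1$ |

Step 0 estimates each expectation by its sample mean. Let $U_a\Sigma_aV_a^\top$ be the rank-$m_a$ singular value decomposition of the estimate of $\Omega^a$. In the other four estimates, multiply each outside mode by $\Sigma_a^{-1}V_a^\top$, and each inside mode by the matrix $U^\top$ of its label. Rows two to four give $\tilde\theta$, and row five gives $\omega_a$.

*Proof of lemma 2.* For one tree, all the sums together have norm at most $4N$, and $\mathbf EN^2\lesssim1$ by lemma 1. We may assume that Step 0 uses at least $M/2$ trees. By Chebyshev's inequality, with probability at least $1-\delta/4$ all sample means have error $\lesssim M^{-1/2}$.

The matrix $\Omega^a$ equals $(\sum_hw_{a,h})Q^a$, so its $m$-th singular value is at least $\mu\sigma$. Weyl's inequality gives $\|\Sigma_a^{-1}\|\lesssim1$. Put $G_a=U_a^\top R_a$. Then
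$$G_a\,(V_a^\top H_a)^\top=U_a^\top\Omega^aV_a=\Sigma_a+O_*(M^{-1/2}).$$
Both factors on the left are square and have norm $\lesssim1$. The right side has an inverse of norm $\lesssim1$. Hence $\|G_a^{-1}\|\lesssim1$, and
$$\Sigma_a^{-1}V_a^\top H_a=G_a^{-\top}+O_*(M^{-1/2}).$$
Substituting in the table gives $\tilde\theta=G\cdot\theta+O_*(M^{-1/2})$ and the claim about $\omega_a$. Take $\theta'=G^{-1}\cdot\tilde\theta$. □

### 6.2 Accuracy of the Splices

An individual tree may be exponentially unlikely, so lemma 3 needs relative errors. These are small on average. The number of reserved trees does not grow with $M$, so they are small for all reserved trees at once.

*Proof of lemma 3.* (a) Let $N_1=\lceil12M_0L/\delta\rceil\lesssim1$. By Markov's inequality, all reserved trees have at most $N_1$ nodes, except with probability $\delta/6$.

(b) Let $\epsilon=\|\theta'-\theta\|_1$, and let $\bar\theta=\theta+|\theta'-\theta|$ entrywise. For any product of parameters, the difference between its values at $\theta'$ and $\theta$ is at most, in absolute value, the difference between its values at $\bar\theta$ and $\theta$.

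Fix $j\le N_1$ and consider the following process. It chooses a root state and visits nodes in leftmost order. It expands each visited node except the $j$-th, which it leaves as a hole. It stops when no node remains, or after $N_1$ visits.

The runs of this process have total weight 1 under $\theta$, and at most $(1+\epsilon)^{N_1+1}$ under $\bar\theta$. No run has smaller weight under $\bar\theta$ than under $\theta$. Every state-annotated outside tree with at most $N_1$ nodes is a run for some $j$. Summing over outside trees of this size gives
$$\sum_o\|\mathrm{out}'(o)-\mathrm{out}(o)\|_1\le N_1\big((1+\epsilon)^{N_1+1}-1\big)\lesssim M^{-1/2}.$$
The same argument, started at each state and with no hole, gives $\sum_t\|\mathrm{in}'(t)-\mathrm{in}(t)\|_1\lesssim M^{-1/2}$ over inside trees with at most $N_1$ nodes.

In a random tree, the expected number of nodes with outside tree $o$ is $\|\mathrm{out}(o)\|_1$. The expected number with inside tree $t$ is $w_a^\top\mathrm{in}(t)\le L\|\mathrm{in}(t)\|_1$. These weights cancel the denominators in (b). The reserved trees are independent of $\theta'$. So the sum of all relative errors, over reserved trees of size at most $N_1$, has expectation $\lesssim M^{-1/2}$. Markov's inequality proves (b), except with further probability $\delta/6$.

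(c) For one reserved pair and one label $a$, let
$$X=\sum_{\text{splices}}\mathbb 1(u^\top v\le\chi)\,\mathrm{vec}(uv^\top)\,\mathrm{vec}(uv^\top)^\top .$$
The two trees are independent. Hence the quadratic form of $\mathbf EX$ is the form in assumption 2, multiplied by $(\sum_hw_{a,h})^2\ge\mu^2$. Also $\|X\|$ is at most the product of the two tree sizes.

The mean of $X$ over $M_0$ pairs therefore has mean squared error at most $(\mathbf EN^2)^2/M_0$. For large enough $C_0$, its error is at most $\mu^2\lambda/2$ at every label, except with probability $\delta/6$. This proves (c) for the mean over pairs, and hence for the sum. □

### 6.3 Refinement to the Optimal Rate

Classical results on two-step estimators assume an interior parameter and a nonsingular information matrix. Here the true parameter lies on the boundary, and changes of basis leave the tree distribution fixed. We therefore give a direct argument. Let $D$ be the number of entries of $\theta$.

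**Theorem 3.** *There are an absolute constant $C$ and a polynomial-time algorithm with the following property. Suppose that assumptions 1 and 2 hold with $\chi=0$, and that $M\ge K^C$. With probability at least $1-3\delta$, the algorithm returns a valid $\theta^+$ that is within $K^C/\sqrt M$ of $\theta$ in $\ell_1$, after renaming states, and satisfies*
$$\sum_y|p_{\theta^+}(y)-p_\theta(y)|\le15\sqrt{\frac D{\delta M}} .$$

*Proof.* Split the sample into two halves, the second of size at least $M/2$. Apply theorem 1 to the first half to get $\hat\theta$. Except with probability $\delta$, and after renaming states, $\|\hat\theta-\theta\|_1\le r$, where $r=K^{C_2}/\sqrt M$ for an absolute constant $C_2$. Let $\Theta$ be the convex set of valid vectors within $\ell_1$ distance $r$ of $\hat\theta$.

Let $\mathcal Y$ be the set of trees with at most $N_0=\lceil32L^2\ln M\rceil$ nodes. By lemma 1, $p_\theta(\mathcal Y)\ge1-1/M$. In this proof $\lesssim$ and $O_*$ also hide powers of $\ln M$. Taking $C$ large makes every $O_*(1/M)$ term an arbitrarily small multiple of $M^{-1/2}$.

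*Linearization.* Let $\theta^{\rm unif}$ be the valid vector whose distributions are all uniform. Put
$$\kappa=\frac1{10(N_0+1)},\qquad\theta^\flat=\frac{\hat\theta+\kappa\theta^{\rm unif}}{1+\kappa},\qquad\nu=p_{\theta^\flat}.$$
For large $C$ we have $r\le\kappa/D$. Then every $\vartheta\in\Theta$ satisfies $\vartheta\le(1+\kappa)\theta^\flat$ entrywise.

For $y\in\mathcal Y$, the probability $p_\vartheta(y)$ is a polynomial in $\vartheta$ with nonnegative coefficients and degree at most $N_0+1$. Hence $p_\vartheta(y)\le2\nu(y)$ on $\Theta$. All entries of $\theta^\flat$ are $\gtrsim1$, so the first and second partial derivatives of this polynomial on $\Theta$ are $\lesssim\nu(y)$.

Define $g(y)=\nabla p_{\hat\theta}(y)/\nu(y)$ on $\mathcal Y$, and $g=0$ elsewhere. This vector is computable by inside-outside, and $\|g\|\lesssim1$. By Taylor's theorem, for $\vartheta\in\Theta$ and $y\in\mathcal Y$,
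$$p_\vartheta(y)=p_{\hat\theta}(y)+\nu(y)\,g(y)^\top(\vartheta-\hat\theta)+O_*(\nu(y)/M).\tag{3}$$

*The estimator.* Put $F=\sum_y\nu(y)g(y)g(y)^\top$ and $b=\sum_yp_{\hat\theta}(y)g(y)$. Estimate each by simulating $M^2$ derivations from the relevant grammar. A derivation that exceeds $N_0$ nodes is stopped and contributes zero. Except with probability $\delta$, the estimates $\hat F\succeq0$ and $\hat b$ have error $O_*(1/M)$.

Let $\rho=1/(Mr^2)\gtrsim1$ and $A=(\hat F+\rho I)^{-1/2}$. Let $\bar g$ be the mean of $g$ on the second half of the sample. Return
$$\theta^+\in\arg\min_{\vartheta\in\Theta}\big\|A\big(\bar g-\hat b-\hat F(\vartheta-\hat\theta)\big)\big\|.$$
This is a convex quadratic program. Writing $\Delta=\theta^+-\theta$, we have $\|\Delta\|_1\le2r$.

*Its error.* Put $\epsilon=\sqrt{D/(\delta M)}$. Since $p_\theta\le2\nu$ on $\mathcal Y$ and $\mathrm{tr}(A\hat FA)\le D$,
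$$\mathbf E\|A(\bar g-\mathbf E\bar g)\|^2\le\frac4M\,\mathrm{tr}(AFA)\le\frac{8D}M .$$
By Eq. 3, $\mathbf E\bar g=b+F(\theta-\hat\theta)+O_*(1/M)$. So, except with probability $\delta$, the objective at $\theta$ is at most $3\epsilon$. The objective at $\theta^+$ is no larger, and thus $\|A\hat F\Delta\|\le6\epsilon$.

For $f\ge0$ we have $f\le f^2/(f+\rho)+\rho$. Applying this to the eigenvalues of $\hat F$ gives
$$\Delta^\top\hat F\Delta\le36\epsilon^2+4\rho r^2\le40\epsilon^2.$$
By Eq. 3 and the Cauchy–Schwarz inequality,
$$\sum_{y\in\mathcal Y}|p_{\theta^+}(y)-p_\theta(y)|\le\sqrt{\Delta^\top F\Delta}+O_*(1/M)\le7\epsilon .$$
Outside $\mathcal Y$, the mass of $p_\theta$ is at most $1/M$. So the mass of $p_{\theta^+}$ there is at most $7\epsilon+1/M$. The total error is at most $14\epsilon+2/M\le15\epsilon$. □

For fixed $\delta$, the order $\sqrt{D/M}$ cannot be improved in general. Take the single rule $S\to X\,X$, with one state per label and $n=D-O(1)$ words. Estimating the tree distribution includes estimating an arbitrary distribution on $n$ words from $2M$ draws. For $M\ge n$, the minimax $\ell_1$ error of that task has order $\sqrt{n/M}$ (see Kamath et al., 2015).

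## 7 A Family of Grammars Far from Having Pivots

Let $m=2^\ell$ with $\ell\ge3$, and identify states with strings $h\in\{0,1\}^\ell$. The root label $S$ has one state, and rewrites as $X(h)\,X'(h)$ with $h$ uniform.

A *half-cube* is a set $U$ of states obtained by fixing one bit. There is a word $(U,k)$ for every half-cube $U$ and every $k\in U$, so there are $\ell m$ words. Both pre-terminals emit words with probabilities
$$r\big((U,k)\mid h\big)=\frac{\mathbb 1(h\in U)+\mathbb 1(h=k)}{\ell\,(m/2+1)} .$$
At either pre-terminal, the inside tree amounts to one word and the outside tree to the other. Each word is marginally uniform. Its normalized vector is $(\mathbf 1_U+e_k)/(m/2+1)$, which is also its posterior over states.

**Proposition 3.** *These grammars satisfy assumptions 1 and 2 with $\chi=0$, $\sigma=1/(\ell m^3)$ and $\lambda=1/(\ell^2m^6)$. Theorem 1 therefore learns them in polynomial time. At both pre-terminals, however:*

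1. *no inside or outside feature gives any state posterior probability above $4/m$;*
2. *no word's posterior is a convex combination of the other words' posteriors;*
3. *the emission matrix $R$ is not sufficiently scattered, under any positive rescaling of its columns.*

*Proof.* The label $S$ has one state, so constant features suffice there. At the pre-terminals, use one-hot word features.

For a fixed $U$, the vectors $\mathbf 1_U+e_k$ restricted to $U$ form the matrix $I+\mathbf 1\mathbf 1^\top$, whose singular values are at least 1. Each state lies in $\ell$ half-cubes, so $R^\top R\succeq I/(\ell m^2)$. Since $Q=RR^\top/m$, the bound on $\sigma$ follows.

Words from complementary half-cubes $U$ and $U^c$ cannot occur together. The sum of $(u^\top Zv)^2$ over these pairs is at least $\|Z_{U,U^c}\|^2/m^4$. Each pair is drawn with probability $1/(\ell m)^2$, and every off-diagonal entry of $Z$ lies in some such block. This gives the bound on $\lambda$.

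(1) Each word's posterior has entries at most $2/(m/2+1)<4/m$. The posterior given any feature is an average of these.

(2) A convex combination supported in $U$ can use only the words of $U$, and their posteriors are linearly independent.

(3) Sufficient scattering requires the cone of the rows to contain $\{x:\mathbf 1^\top x\ge\sqrt{m-1}\,\|x\|\}$, and in particular every vector $\mathbf 1-e_h$. If this held after rescaling, there would be a positive vector $z$ such that every $z-z_he_h$ is a nonnegative combination of the vectors $\mathbf 1_U+e_k$.

Such a combination uses only the $\ell$ half-cubes that miss $h$. Let $s_i$ be its total weight on the one that fixes bit $i$. The bitwise complement $\bar h$ lies in all of these half-cubes, so $z_{\bar h}\ge\sum_is_i$. The string $h^{(i)}$ obtained by flipping bit $i$ lies only in the $i$-th, so $z_{h^{(i)}}\le2s_i$. Thus $\sum_iz_{h^{(i)}}\le2z_{\bar h}$. Summing over $h$ gives $\ell\le2$, a contradiction. □

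Part 1 excludes pivots on either side for every choice of features, and for large $m$ it excludes approximate pivots too. Part 2 excludes the filled faces of Ge and Zou (2015).

## 8 Conclusion

The pivot assumption is one way for a grammar to have enough impossible trees. Whenever the impossible splices span the hollow matrices and the features have full rank, the parameters of an L-PCFG are unique and can be recovered in polynomial time from a finite treebank. The tree distribution can then be estimated at the optimal rate.

## References

M. Abdolali and N. Gillis. 2021. Simplex-structured matrix factorization: Sparsity-based identifiability and provably correct algorithms. *SIAM Journal on Mathematics of Data Science*.

A. Anandkumar, D. Hsu, and S. M. Kakade. 2012. A method of moments for mixture models and hidden Markov models. In *COLT*.

S. Arora, R. Ge, and A. Moitra. 2012. Learning topic models – going beyond SVD. In *FOCS*.

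R. Bailly, A. Habrard, and F. Denis. 2010. A spectral approach for probabilistic grammatical inference on trees. In *ALT*.

G. Barbarino, N. Gillis, and S. Saha. 2025. Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition. arXiv:2511.04291.

G. Chabriel, J. Barrère, N. Thirion-Moreau, and E. Moreau. 2008. Algebraic joint zero-diagonalization and blind sources separation. *IEEE Transactions on Signal Processing*.

A. Clark and N. Fijalkow. 2020. Consistent unsupervised estimators for anchored PCFGs. *TACL*, 8.

S. B. Cohen and M. Collins. 2014. A provably correct learning algorithm for latent-variable PCFGs. In *ACL*.

S. B. Cohen, K. Stratos, M. Collins, D. P. Foster, and L. Ungar. 2014. Spectral learning of latent-variable PCFGs: Algorithms and sample complexity. *JMLR*, 15.

D. Donoho and V. Stodden. 2003. When does non-negative matrix factorization give a correct decomposition into parts? In *NIPS*.

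R. Ge and J. Zou. 2015. Intersecting faces: Non-negative matrix factorization with new guarantees. In *ICML*.

D. Hsu, S. M. Kakade, and T. Zhang. 2009. A spectral algorithm for learning hidden Markov models. In *COLT*.

K. Huang, X. Fu, and N. D. Sidiropoulos. 2016. Anchor-free correlated topic modeling: Identifiability and algorithm. In *NIPS*.

S. Kamath, A. Orlitsky, D. Pichapati, and A. T. Suresh. 2015. On learning distributions from their samples. In *COLT*.

R. Krone and K. Kubjas. 2021. Uniqueness of nonnegative matrix factorizations by rigidity theory. *SIAM Journal on Matrix Analysis and Applications*.

L. Le Cam. 1956. On the asymptotic theory of estimation and testing hypotheses. In *Third Berkeley Symposium on Mathematical Statistics and Probability*.

S. E. Leurgans, R. T. Ross, and R. B. Abel. 1993. A decomposition for three-way arrays. *SIAM Journal on Matrix Analysis and Applications*.

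T. Matsuzaki, Y. Miyao, and J. Tsujii. 2005. Probabilistic CFG with latent annotations. In *ACL*.

E. Mossel and S. Roch. 2005. Learning nonsingular phylogenies and hidden Markov models. In *STOC*.

S. Petrov, L. Barrett, R. Thibaux, and D. Klein. 2006. Learning accurate, compact, and interpretable tree annotation. In *COLING-ACL*.

K. Stratos, M. Collins, and D. Hsu. 2016. Unsupervised part-of-speech tagging with anchor hidden Markov models. *TACL*, 4.

S. A. Vavasis. 2009. On the complexity of nonnegative matrix factorization. *SIAM Journal on Optimization*.

H. Wang and M. Yuan. 2026. Identifiability of nonnegative tensor decompositions via positive scattering. arXiv:2609.11606.
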